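# The Critical Source Rate for Blind Constant Modulus Equalization by Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we determine how redundant a PSK source may be before the sum-of-squares semidefinite program (SDP) for blind constant modulus equalization can mistake a distorting filter for an equalizer. Let $M\ge4$, and let $\lambda_M>1$ solve $\lambda=1+1/\lambda+(M-2)/(\lambda-1)$. Consider noise-free data from any stable causal channel, driven by any stationary $M$-PSK source of entropy rate above $\log_2\lambda_M$. We show that the SDP for the mean cost has value zero exactly when a zero-forcing equalizer exists. The null space of each maximal-rank solution is then spanned by the lifted zero-forcing equalizers. For even $M$, the threshold is sharp, and no blind receiver has a lower one. For QPSK, it is 1.388 bits per symbol. The linearization behind the analytical constant modulus algorithm has a strictly higher threshold. For combined responses of $r$ taps, $O(r^2)$ samples suffice with high probability for any code whose rate exceeds $\log_2\lambda_M$ by a fixed margin.**

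***Index Terms*—Blind equalization, constant modulus, entropy rate, sums of squares.**

## I. Introduction

A constant modulus (CM) receiver [2] adjusts its equalizer until the output has unit magnitude. Maričić, Luo, and Davidson [1] replaced the resulting nonconvex problem by a semidefinite program (SDP), and read the equalizer from the null space of the optimal matrix. Their Proposition III.1 shows that the SDP has value zero whenever some filter has a CM output. It makes no assumption on the symbol statistics, and it does not say that this output is the transmitted sequence. Practical sources are coded, shaped, or constrained. We therefore ask how much information a source must carry for that null space to describe true equalizers only.

That zero cost implies equalization is classical for sufficiently rich sources, such as i.i.d. ones [3], [4]. Source correlation can displace the minima of the cost and cause misconvergence [5], [6]. Dependent discrete inputs were treated in [7], under a richness condition on their finite patterns. Finite-sample identifiability was studied in [8] for instantaneous mixtures.

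The analytical CM algorithm (ACMA) [9], and the methods of [10] and [11], replace $\mathbf w\mathbf w^H$ by a matrix variable. The SDP of [1] was simplified and extended to several i.i.d. sources in [12]. That paper also asserts that the SDP never has a gap. Its argument treats the lifted vector as unconstrained, and we do not use it. We know of no published rate condition for the CM cost or its relaxations.

We show that the answer depends only on the entropy rate. Let $\lambda_M>1$ be the solution of
$$\lambda=1+\frac1\lambda+\frac{M-2}{\lambda-1},\tag{1.1}$$
and let $\mu_M=1+\sqrt{M-1}$. For noise-free $M$-PSK with even $M\ge4$, the critical rate of the SDP is $\log\lambda_M$. This is also the limit for every blind receiver. The critical rate of the linearization is $\log\mu_M$.

| $M$ | SDP (bits/symbol) | Equivalent code rate | Linearization (bits/symbol) |
|---|---|---|---|
| 4 | 1.388 | 0.694 | 1.450 |
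| 8 | 1.845 | 0.615 | 1.866 |
| 16 | 2.277 | 0.569 | 2.285 |

The proof shows that any dual obstruction to the SDP restricts the source as severely as the filter $1+z^{-1}+z^{-2}$ does. It draws on familiar ideas: supporting functionals of the cone of sums of squares [13], positivity of a moment matrix and its partial transpose [14], counting zeros by leading terms [15], and the weights and maximum-entropy chains of constrained coding [16].

Section II gives the model, and Section III proves the threshold. Section IV treats finite blocks and noise, Section V treats arbitrary phases, and Section VI treats the linearization.

Logarithms are binary, and $^*$ denotes conjugation. For polynomials, $g\succeq h$ means that $g-h$ is a sum of squares of real-valued polynomials of degree at most two.

## II. Blind CM Equalization with Dependent Symbols

Let $\mathcal A$ be the set of $M$th roots of unity, $M\ge4$. The symbols $a_t\in\mathcal A$ produce the equalizer input
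$$\mathbf x_t=\sum_{k\ge0}\mathbf h_ka_{t-k}\in\mathbb C^n,\qquad\sum_k\|\mathbf h_k\|<\infty.\tag{2.1}$$
This covers baud spaced and fractionally spaced equalizers of any length. We assume that the $\mathbf h_k$ span $\mathbb C^n$; otherwise, we restrict $\mathbf w$ to their span. The output is $\mathbf w^H\mathbf x_t=\sum_ks_ka_{t-k}$, where $s_k=\mathbf w^H\mathbf h_k$.

An equalizer is *zero-forcing* if one $s_k$ has unit modulus and all the others vanish. Let $\mathcal Z$ be the set of such equalizers.

For a pattern $\alpha=(\alpha_0,\alpha_1,\dots)$ of symbols, define
$$e_\alpha=\Big|\sum_k\alpha_ks_k\Big|^2-1=\|\mathbf s\|^2-1+\sum_{i\ne k}\alpha_i\alpha_k^*s_is_k^*.\tag{2.2}$$
With $\alpha^t=(a_t,a_{t-1},\dots)$, the CM cost is $f=N^{-1}\sum_{t=1}^Ne_{\alpha^t}^2$. The SDP of [1] is
$$\text{maximize }\tau\quad\text{subject to}\quad f-\tau=\bar{\mathbf w}^H\mathbf G\bar{\mathbf w},\quad\mathbf G\succeq\mathbf 0,\tag{2.3}$$
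where $\bar{\mathbf w}$ lists the monomials of degree at most two in $(\mathbf w,\mathbf w^*)$. Its value is denoted by $\bar\tau$.

We call the SDP *faithful* if the following hold.

1. If $\mathcal Z$ is empty, then $\bar\tau>0$.
2. Otherwise, $\bar\tau=0$, the zero set of $f$ is $\mathcal Z$, and every optimal $\mathbf G$ of maximal rank has null space $\operatorname{span}\{\bar{\mathbf w}:\mathbf w\in\mathcal Z\}$.

We will compare $f$ with the mean cost of an i.i.d. uniform source,
$$f_0=(\|\mathbf s\|^2-1)^2+\sum_{i\ne k}|s_is_k|^2.$$

## III. The Critical Rate

*Theorem III.1:* Let $\{a_t\}$ be stationary, with entropy rate $R>\log\lambda_M$. For every channel (2.1), there is $\epsilon>0$ such that $E\{f\}\succeq\epsilon f_0$. If the source is also ergodic, then almost surely $f\succeq\epsilon f_0$ for all large $N$. The SDP for each of these costs is faithful.

### A. SDP Certificate

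Let $\mathcal I$ be the real span of $\|\mathbf s\|^2-1$ and the real and imaginary parts of $s_is_k^*$ and $s_is_k$, $i\ne k$. This is a finite-dimensional space of polynomials in $(\mathbf w,\mathbf w^*)$, and it contains every $e_\alpha$. Let $\Sigma$ be the cone of sums of squares of members of $\mathcal I$, and let $\mathcal I^2$ be its span. Interiors are taken in $\mathcal I^2$. Since $f_0\in\Sigma$, every interior point of $\Sigma$ dominates a positive multiple of $f_0$.

At any other point of $\Sigma$, some nonzero linear functional $\Lambda$ on $\mathcal I^2$ vanishes while being nonnegative on $\Sigma$. Given such a functional, call $\alpha$ *admissible* if $\Lambda(e_\alpha^2)=0$.

*Lemma III.1:* Suppose that some pattern is admissible. Then there are indices $p<q$, a symbol $\theta_0\ne1$, and a set $\mathcal F$ of tails $(\alpha_q,\alpha_{q+1},\dots)$ with the following properties.

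(i) Admissibility does not depend on $\alpha_0,\dots,\alpha_{p-1}$.

(ii) $\mathcal F$ consists of the tails in some complex subspace. No two of its members differ only in their first entry.

(iii) Fix all entries except $\alpha_p$. If the tail is not in $\mathcal F$, at most two values of $\alpha_p$ are admissible.

(iv) If moreover $(\theta_0^*\alpha_q,\alpha_{q+1},\dots)\in\mathcal F$, at most one value is admissible.

*Proof:* Extend $\Lambda$ to all real polynomials of degree at most four, and then complex-linearly. The form $\Lambda(gh^*)$ is positive semidefinite on the complexification $\mathcal I_{\mathbb C}$. Write $g\equiv0$ if $\Lambda(|g|^2)=0$. Such elements form a subspace that is closed under conjugation. By the Cauchy–Schwarz inequality,
$$g\equiv0,\ h\in\mathcal I_{\mathbb C}\ \Longrightarrow\ \Lambda(gh)=0.$$
If $L$ is a combination of the $s_k$ with $k\ne i$, then $|s_iL|^2=|s_iL^*|^2$, so
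$$s_iL^*\equiv0\iff s_iL\equiv0.\tag{3.1}$$

Some product $s_is_k^*$ with $i\ne k$ is not $\equiv0$. Otherwise, (3.1) and (2.2) for an admissible pattern would make all of $\mathcal I$ null, and $\Lambda$ would vanish on $\mathcal I^2$. Let $p$ be the least index in such a product, and let $q>p$ be the least index with
$$Y:=s_ps_q^*\not\equiv0.$$
Property (i) follows from (2.2).

Put $L=\sum_{k\ne p}\alpha_ks_k$. Then
$$e_\alpha=|s_p|^2+|L|^2-1+2\operatorname{Re}(\alpha_ps_pL^*),\qquad s_pL^*\equiv\sum_{k\ge q}\alpha_k^*s_ps_k^*.$$
Call the tail *neutral* if $s_pL^*\equiv0$. The neutral tails satisfy (ii), because $Y\not\equiv0$.

If three values $b,b',b''$ of $\alpha_p$ are admissible, then
$$\operatorname{Re}((b-b')s_pL^*)\equiv\operatorname{Re}((b-b'')s_pL^*)\equiv0.$$
Three points of a circle are not collinear, so the tail is neutral. If no admissible pattern has a neutral tail, take $\mathcal F=\emptyset$, and the proof is finished. Otherwise, let $\mathcal F$ be the set of neutral tails. It remains to prove (iv).

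Let $\mathcal U$ be the set of combinations $u$ of the $s_k$, $k\ne p,q$, for which $s_p(s_q+u)^*\equiv0$. By (3.1), these also satisfy $s_p(s_q+u)\equiv0$. For $u,u'\in\mathcal U$, we factor one polynomial in two ways:
$$\Lambda(Y^*u'u^*)=\Lambda\big((s_p^*u')(s_qu^*)\big)=-\Lambda(Y^*s_qu^*),$$
$$\Lambda(Y^*u'u^*)=\Lambda\big((s_p^*u^*)(s_qu')\big)=-\Lambda(Y^*s_q^*u').$$
The first result does not depend on $u'$, and the second does not depend on $u$. Hence there is a single constant $c$ such that
$$\Lambda(Y^*s_qu^*)=\Lambda(Y^*s_q^*u)=-\Lambda(Y^*|u|^2)=c\qquad\text{for all }u\in\mathcal U.\tag{3.2}$$

Now let $(a,\alpha_{q+1},\dots)$ be neutral, and write $\alpha_q=\theta a$ and $\alpha_p=\beta a$. Then $e_\alpha=|\beta s_p+\theta s_q+u|^2-1$ for some $u\in\mathcal U$, and $s_p(\theta s_q+u)^*\equiv(\theta^*-1)Y$. Expanding and using (3.2) gives
$$\Lambda(Y^*e_\alpha)=c_0+(\theta+\theta^*-1)c+2\Lambda\big(Y^*\operatorname{Re}(\beta(\theta^*-1)Y)\big),$$
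where $c_0=\Lambda(Y^*(|s_p|^2+|s_q|^2-1))$. Some pattern with $\theta=1$ is admissible, so $c_0=-c$. Thus every admissible pattern of this form satisfies
$$2\Lambda\big(Y^*\operatorname{Re}(\beta(\theta^*-1)Y)\big)=|\theta-1|^2c.$$

Choose $g\in\{\operatorname{Re}Y,\operatorname{Im}Y\}$ with $\Lambda(g^2)>0$, so that $\zeta=\Lambda(gY)\ne0$. The real or imaginary part of the last equation reads
$$2\operatorname{Re}(\beta(\theta^*-1)\zeta)=|\theta-1|^2\omega,$$
where $\omega$ is real. Neither $\zeta$ nor $\omega$ depends on the pattern. For $\theta\ne1$, division by $\theta^*-1$ gives
$$\omega+\beta\zeta=\theta\,(\omega+\beta\zeta)^*.\tag{3.3}$$

Suppose first that $\omega+\beta\zeta\ne0$ for all $\beta\in\mathcal A$. Each $\beta$ then solves (3.3) for at most one $\theta$. Since $M<2(M-1)$, some $\theta_0\ne1$ has at most one solution.

Suppose instead that $\omega=-\beta_0\zeta$ with $\beta_0\in\mathcal A$. For $\beta\ne\beta_0$, equation (3.3) reduces to $\theta=-\beta/\beta_0$. If $M$ is even, then $\theta_0=-1$ has only the solution $\beta_0$. If $M$ is odd, the same is true of every $\theta_0\in\mathcal A\setminus\{1\}$. Q.E.D.

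Give a tail *capacity* $M$ if it lies in $\mathcal F$, capacity 1 in case (iv), and capacity 2 otherwise. The capacity bounds the number of admissible values of $\alpha_p$. As $\alpha_q$ runs through $\mathcal A$, the capacities are, in some order,
$$(M,1,2,\dots,2)\quad\text{or}\quad(2,\dots,2).\tag{3.4}$$

*Lemma III.2:* Let $\ell\ge1$. For each $t\ge1$, let $m_t$ be a function of the symbols $b_{t-\ell},b_{t-\ell-1},\dots$ that obeys (3.4) as $b_{t-\ell}$ varies. Fix the symbols $b_t$, $t\le0$, and a set $\mathcal E\subseteq\{1,\dots,N\}$. Let $\mathcal S\subseteq\mathcal A^N$ be such that, for $t\notin\mathcal E$, the words of $\mathcal S$ with given $b_1,\dots,b_{t-1}$ show at most $m_t$ values of $b_t$. Then
$$|\mathcal S|\le\lambda_M^{N+\ell+|\mathcal E|}.$$
If the first list in (3.4) is replaced by $(M,2,\dots,2)$, the bound holds with $\mu_M$ in place of $\lambda_M$.

*Proof:* Put $\lambda=\lambda_M$, and assign the weights
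$$\psi(M)=1,\qquad\psi(2)=\frac1{\lambda-1},\qquad\psi(1)=\frac1\lambda.$$
For $m\in\{1,2,M\}$, the $m$ largest weights in the first list sum to $\lambda\psi(m)$. For $m=M$, this is (1.1). The sums for the second list are no larger, since $\lambda\ge\lambda_4=(3+\sqrt5)/2$ gives $2\psi(2)\le1+\psi(1)$.

Let $W_t$ be the sum of $\prod_{i=t+1}^{t+\ell}\psi(m_i)$ over the distinct prefixes of length $t$ in $\mathcal S$. Extending a prefix by $b_t$ removes the factor $\psi(m_t)$ and introduces $\psi(m_{t+\ell})$. Therefore $W_t\le\lambda W_{t-1}$ for $t\notin\mathcal E$. Since $\psi\ge1/\lambda$, we have $W_t\le\lambda^2W_{t-1}$ for $t\in\mathcal E$. Finally, $W_0\le1$ and $|\mathcal S|\le\lambda^\ell W_N$.

For the last assertion, use $\lambda=\mu_M$, which satisfies $\lambda=1+(M-1)/(\lambda-1)$. Q.E.D.

*Proof of Theorem III.1:* The mean cost lies in $\Sigma$. Suppose that it is not interior, and choose a supporting functional $\Lambda$. Then $E\{\Lambda(e_{\alpha^t}^2)\}=0$, so almost surely every $\alpha^t$ is admissible.

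By Lemma III.1, admissibility of $\alpha^{t+p}$ restricts $a_t$, given the earlier symbols. The corresponding capacity depends only on $a_{t-\ell},a_{t-\ell-1},\dots$, where $\ell=q-p$. By Lemma III.2, each past has at most $\lambda_M^{N+\ell}$ admissible continuations of length $N$. Hence
$$NR=H(a_1,\dots,a_N\mid a_0,a_{-1},\dots)\le(N+\ell)\log\lambda_M$$
for every $N$, which is a contradiction.

Thus $E\{f\}-\epsilon f_0$ is interior to $\Sigma$ for some $\epsilon>0$. For an ergodic source, $f\to E\{f\}$ almost surely in $\mathcal I^2$, which gives the second assertion. Faithfulness follows from the next proposition. Q.E.D.

### B. Post-Processing

*Proposition III.1:* If a sample or mean CM cost satisfies $f\succeq\epsilon f_0$ with $\epsilon>0$, then its SDP is faithful.

*Proof:* Let $D$ be the set of delays attained by zero-forcing equalizers. The space of responses $\mathbf s$ splits as $\mathbb C^D\oplus V$, where $V$ is supported outside $D$. Let $\mathbf z$ be orthonormal coordinates on $V$.

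There is $\kappa<1$ such that $|s_k|^2\le\kappa\|\mathbf z\|^2$ for all $k\notin D$. Indeed, the best constant for each $k$ is below one, and these constants sum to $\dim V$. A product of positive semidefinite Hermitian forms is a sum of squares, so
$$f_0\succeq(\|\mathbf s\|^2-1)^2+\sum_{\substack{d,d'\in D\\d\ne d'}}|s_ds_{d'}|^2+\|\mathbf s_D\|^2\|\mathbf z\|^2+(1-\kappa)\|\mathbf z\|^4.\tag{3.5}$$
If $D$ is empty, completing the square in $\|\mathbf s\|^2$ gives $\bar\tau\ge\epsilon(1-\kappa)/(2-\kappa)>0$.

Suppose that $D$ is nonempty. The zero set of $f$ is $\mathcal Z$, because $f$ vanishes there and $f\ge\epsilon f_0$. Hence $\bar\tau=0$, and every optimal $\mathbf G$ annihilates $\bar{\mathbf w}$ for $\mathbf w\in\mathcal Z$.

The polynomials of degree at most two that vanish on $\mathcal Z$ are spanned by the following, together with the versions obtained by conjugating any factors:
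$$\|\mathbf s\|^2-1,\qquad s_ds_{d'}\ (d\ne d'),\qquad s_dz_i,\qquad z_iz_k,\qquad z_i.$$
By (3.5), $f$ dominates a positive multiple of the squared modulus of each. For $z_i$, this uses the identity
$$\tfrac12(\|\mathbf s\|^2-1)^2+\tfrac32\|\mathbf z\|^4+\|\mathbf s_D\|^2\|\mathbf z\|^2-\|\mathbf z\|^2=\tfrac12(\|\mathbf s\|^2-1+\|\mathbf z\|^2)^2.$$
Averaging these certificates gives an optimal $\mathbf G$ whose range contains the coefficient vectors of all such polynomials. Its null space is exactly $\operatorname{span}\{\bar{\mathbf w}:\mathbf w\in\mathcal Z\}$. The same therefore holds for every optimal matrix of maximal rank. Q.E.D.

### C. Sharpness

*Proposition III.2:* Let $M$ be even. There is an ergodic Markov source of rate $\log\lambda_M$ for which $a_t'=a_t+a_{t-1}+a_{t-2}$ is again an $M$-PSK source of that rate.

*Proof:* Require any three consecutive symbols to contain an antipodal pair. Their sum is then the third symbol. The last two symbols determine the allowed continuations.

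- An antipodal pair has $M$ continuations. One produces an antipodal pair, one an equal pair, and $M-2$ produce other pairs.
- An equal pair has one continuation, which produces an antipodal pair.
- Any other pair has two continuations. One produces an antipodal pair, and the other produces a pair that is neither antipodal nor equal.

Give these three kinds of pair the weights $\psi(M)$, $\psi(1)$, and $\psi(2)$. The numbers $\psi(\text{next})/(\lambda_M\psi(\text{current}))$ are transition probabilities. Their logarithms telescope, so any ergodic stationary law of the chain has rate $\log\lambda_M$. The sequence $\{a_t'\}$ and two initial symbols determine $\{a_t\}$, so the two rates agree. Q.E.D.

For this source, the SDP is unfaithful on every channel for which $\mathbf s=(1,1,1,0,\dots)$ is attainable.

No other receiver can lower the threshold. Sending $\{a_t'\}$ through a channel gives the same data as sending $\{a_t\}$ through that channel preceded by $1+z^{-1}+z^{-2}$. The two sources have the same alphabet and rate. They are not delayed rotations of each other, since a linear recurrence would force zero entropy.

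## IV. Performance Analysis

We now consider all channels with $\mathbf h_k=\mathbf 0$ for $k\ge r$, where $r\ge2$. The cost depends on a block of $N+r-1$ symbols. Let $h_2$ be the binary entropy function.

*Theorem IV.1:* Let $N\ge r^2$ and $0\le\eta\le1/2$. All but at most
$$\Big(\frac{eM^3N}{r^2}\Big)^{r^2}\,2^{h_2(\eta)N}\,\lambda_M^{(1+\eta)N}\tag{4.1}$$
blocks satisfy $f\succeq\epsilon f_0$ for all these channels simultaneously. Here $\epsilon=c(M,r)\max\{\eta,1/N\}$, with $c(M,r)>0$.

The proof is in the Appendix.

Suppose that the block is drawn uniformly from any code with at least $2^{RN}$ words, where $R=\log\lambda_M+\delta$ and $\delta>0$. Choose $\eta>0$ with $h_2(\eta)+\eta\log\lambda_M\le\delta/4$. The first factor of (4.1) is at most $2^{\delta N/4}$ once $N\ge C(M,\delta)r^2$. The SDP is then faithful with probability at least $1-2^{-\delta N/2}$, and $\epsilon$ can be taken independent of $N$.

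For i.i.d. uniform symbols, even $M$, and fixed $r\ge3$, we obtain the exact exponent. The probability of unfaithfulness on some channel is
$$(\lambda_M/M)^{N+o(N)}.$$
The upper bound is (4.1) with $\eta=0$. For the lower bound, the weights in Proposition III.2 show that at least $\lambda_M^N$ blocks obey the antipodal rule.

Next, replace $\mathbf x_t$ by $\mathbf x_t+\mathbf v_t$, and put $\sigma^4=N^{-1}\sum_t\|\mathbf v_t\|^4$. Let $\mathbf G_\sigma$ be any optimal matrix for the noisy cost $f_\sigma$. The post-processing in [1] seeks $\bar{\mathbf w}$ in the span of the eigenvectors with eigenvalues below a threshold $\gamma$. Any such equalizer belongs to
$$\mathcal W_\gamma=\{\mathbf w:\bar{\mathbf w}^H\mathbf G_\sigma\bar{\mathbf w}\le\gamma\|\bar{\mathbf w}\|^2\}.$$

*Proposition IV.1:* Suppose that the noise-free cost satisfies $f\succeq\epsilon f_0$ and that $\mathcal Z\ne\emptyset$. There is $C$, depending only on the channel and $\epsilon$, such that the following holds when $\sigma^2+\gamma\le1/C$. Every point of $\mathcal W_\gamma$ is within $C(\sigma+\sqrt\gamma)$ of $\mathcal Z$, and $\mathcal Z\subseteq\mathcal W_\gamma$ if $\gamma\ge C\sigma^2$.

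*Proof:* Noise changes the residuals (2.2) by amounts whose mean square is $O(\sigma^2\|\mathbf w\|^4)$. Thus $f_\sigma=O(\sigma^2)$ on $\mathcal Z$, and the noisy SDP value lies between $0$ and $O(\sigma^2)$. This proves the second claim.

For $\mathbf w\in\mathcal W_\gamma$, we have $f_\sigma\le O(\sigma^2)+\gamma\|\bar{\mathbf w}\|^2$. Both $\|\mathbf w\|^4$ and $\|\bar{\mathbf w}\|^2$ are $O(1+f_0)$, so
$$\epsilon f_0\le f\le2f_\sigma+O(\sigma^2\|\mathbf w\|^4)=O\big((\sigma^2+\gamma)(1+f_0)\big).$$
Hence $f_0=O(\sigma^2+\gamma)$.

Now $|\|\mathbf s\|^2-1|\le\sqrt{f_0}$, and the energy outside the largest tap is at most $f_0/\|\mathbf s\|^2$. For small $f_0$, that tap lies in $D$, because $\kappa<1$. The distance to $\mathcal Z$ is therefore $O(\sqrt{f_0})$. Q.E.D.

With $\gamma$ of order $\sigma^2$, the error is $O(\sigma)$. The bound in [1] has an exponent that decreases exponentially in $n^2$.

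## V. Sources with Arbitrary Phases

A finite alphabet is not essential. For symbols on the unit circle, let $[\cdot]_b$ quantize each phase uniformly to $b$ bits. Define the information dimension [17] per symbol as
$$d=\liminf_{N\to\infty}\frac1N\limsup_{b\to\infty}\frac{H([a_1,\dots,a_N]_b)}{b}.$$

*Theorem V.1:* For a stationary source on the unit circle with $d>1/2$, the conclusions of Theorem III.1 hold on every channel of finite length. They can fail when $d=1/2$.

*Proof:* Let $\mathbf h_k=\mathbf 0$ for $k\ge r$, and suppose that $E\{f\}$ is not interior to $\Sigma$. Parts (i)–(iii) of Lemma III.1 use only $|\alpha_k|=1$. Thus, for $r\le t\le N-r$, one of two alternatives holds almost surely. Either the tail lies in $\mathcal F$ and $a_{t-\ell}$ is determined by its predecessors, or $a_t$ takes at most two values given its predecessors.

Partition the admissible blocks into finitely many semialgebraic sets according to these alternatives. On each set, at least $N/2-r$ positions are determined up to two choices. Projection onto the other positions is finite-to-one, so the set has dimension at most $N/2+r$.

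A bounded semialgebraic set of dimension $k$ can be covered by $O(2^{bk})$ balls of radius $2^{-b}$ [18]. Hence $d\le1/2$. The rest of the proof of Theorem III.1 is unchanged.

For sharpness, send i.i.d. uniform unit-modulus symbols $c_k$ as pairs $(c_k,-c_k)$, with a random offset of zero or one. Then $d=1/2$, and $|a_t+a_{t-1}+a_{t-2}|=1$. Q.E.D.

## VI. Comparison with Linearization

Suppose that $\mathbf h_0,\dots,\mathbf h_{r-1}$ form a basis, with $r\ge3$, and that all later taps vanish. In response coordinates, ACMA first solves
$$\sum_{i,k}Z_{ik}\,a_{t-i}a_{t-k}^*=1\qquad\text{for all }t\tag{6.1}$$
for Hermitian $\mathbf Z$. Its subsequent joint diagonalization presumes that the solutions are combinations of lifted true equalizers, that is, diagonal matrices.

*Proposition VI.1:* For a stationary source with $R>\log\mu_M$, every fixed $\mathbf Z$ that satisfies (6.1) almost surely is diagonal. There is an ergodic Markov source with $R=\log\mu_M>\log\lambda_M$ for which (6.1) has a nondiagonal positive definite solution.

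*Proof:* Let $(p,q)$, $p<q$, be the lexicographically first nonzero off-diagonal entry. Equation (6.1) prescribes $\operatorname{Re}(\alpha_pC)$ in terms of the older symbols, where $C=\sum_{k\ge q}Z_{pk}\alpha_k^*$. Assign capacity $M$ if $C=0$, and capacity 2 otherwise. At most one value of $\alpha_q$ makes $C$ vanish. Lemma III.2 now gives $R\le\log\mu_M$.

For the example, forbid three consecutive symbols from being pairwise distinct. Give equal pairs weight 1 and unequal pairs weight $1/(\mu_M-1)$. As in Proposition III.2, we obtain a chain of rate $\log\mu_M$.

Let $\mathbf A$ be the Hermitian matrix with $A_{01}=A_{12}=A_{20}=\mathrm j$ and all other entries zero, apart from their conjugates. Its form $-2\operatorname{Im}(\alpha_0\alpha_1^*+\alpha_1\alpha_2^*+\alpha_2\alpha_0^*)$ vanishes whenever two of the three symbols coincide. Thus $\mathbf Z=\mathbf I/r+\delta\mathbf A$ is the required solution for small $\delta>0$.

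Finally, $\mu_M=1+(M-1)/(\mu_M-1)$ exceeds the right-hand side of (1.1) evaluated at $\mu_M$. That side is decreasing, so $\mu_M>\lambda_M$. Q.E.D.

On this source, the SDP is faithful by Theorem III.1, while the linearization has spurious solutions even under the constraint $\mathbf Z\succeq\mathbf 0$. The reason is visible in one identity. With $Z_{ik}=s_is_k^*$,
$$|s_0s_1+s_1s_2+s_2s_0|^2=|Z_{01}|^2+|Z_{12}|^2+|Z_{20}|^2+2\operatorname{Re}(Z_{01}Z_{12}+Z_{12}Z_{20}+Z_{20}Z_{01}).$$
At the spurious solution, the right-hand side equals $-3\delta^2$. This square is available to the SDP because $\bar{\mathbf w}$ contains the unconjugated products $w_iw_k$, although the cost depends only on $\mathbf w\mathbf w^H$.

## VII. Conclusion

For noise-free $M$-PSK with even $M\ge4$, the SDP of [1] is faithful down to the rate at which blind identification itself can fail. Linearization stops at a strictly higher rate.

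For odd $M$, our bound is valid but is not claimed to be sharp. The constant $\epsilon$ is not explicit. When no zero-forcing equalizer exists, we prove $\bar\tau>0$, but not that $\bar\tau=\min f$. We also make no claim about the convergence of the alternating projections in [1].

## Appendix

Here we prove Theorem IV.1. It suffices to treat $s_0,\dots,s_{r-1}$ as free variables, since linear substitution preserves sums of squares.

Call a set $W\subseteq\mathcal A^r$ *deficient* if $\sum_{\alpha\in W}e_\alpha^2$ is not interior to $\Sigma$. Call a block *bad* if its windows form a deficient set after at most $\eta N$ of the $N$ times are deleted.

Suppose that a block is not bad. Delete the windows of relative frequency below $\eta M^{-r}$, which removes at most $\eta N$ times. The remaining set is not deficient, and each member has frequency at least $M^{-r}\max\{\eta,1/N\}$. There are finitely many sets $W$, so $f\succeq\epsilon f_0$ with $\epsilon$ as stated.

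For a bad block, let $\mathcal E_1$ be the deleted times. Choose a functional $\Lambda$ for which all retained windows are admissible, and apply Lemma III.1. Put $b_t=a_{t-p}$, and let $\mathbf u_t$ be the vector consisting of 1 and the products $a_{t-i}a_{t-k}^*$ with $p\le i,k<r$ and $i\ne k$.

Let $\mathcal E_2$ be the set of retained times at which $\mathbf u_t$ lies outside the span of the earlier retained vectors. Then $|\mathcal E_2|\le r^2$. Record the following data.

- The indices $p,q$ have at most $M^r$ possibilities, and $\theta_0$ has at most $M$.
- The set $\mathcal F$ is determined by a basis chosen from its members, by (ii). It has at most $(M^{r-1}+1)^{r-1}\le M^{r(r-1)}$ possibilities.
- The symbols other than $b_1,\dots,b_N$ have $M^{r-1}$ possibilities.
- The set $\mathcal E_1$ has at most $2^{h_2(\eta)N}$ possibilities, and $\mathcal E_2$ has at most $(eN/r^2)^{r^2}$.

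The record determines the capacity functions. Consider the blocks that share a record and a prefix $b_1,\dots,b_{t-1}$, where $t\notin\mathcal E_1\cup\mathcal E_2$. Their vectors $\mathbf u_t$ all lie in the span of the same earlier retained vectors.

Take the functional of any one of these blocks. Modulo its null elements, $e_{\alpha^t}$ is a linear function of $\mathbf u_t$, by (2.2). This function vanishes on the common span. All the windows at time $t$ are therefore admissible for this one functional, and $b_t$ takes at most $m_t$ values.

By Lemma III.2, at most $\lambda_M^{N+r+\eta N+r^2}$ blocks share a record. Multiplying by the number of records, and using $\lambda_M\le M$ and $2r\le r^2$, gives (4.1). Q.E.D.
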